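# The Computational Limits of Replacing Noise by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gehrke, Hay, Lui and Pass showed that the large counts of a histogram can be published without noise, and with zero-knowledge privacy, when the database is a random sample of a population. We ask how far this extends to overlapping counts. Take any family $Q$ of at most $n^{1/3}$ counting queries on a categorical label, and cross-tabulate it with $d$ binary attributes. We require privacy for every population. We measure accuracy on $\Theta(n)$ records that are uniform over the attributes and over a set of labels depending on $Q$.

With unbounded time, all the counts can be published exactly, with high probability, for $d$ up to $n^{\Omega(1)}$. Polynomial time suffices for $d$ up to $\log^{3-o(1)}n$. We prove that the exponent $3$ is optimal, assuming that learning with errors is subexponentially hard. Under this assumption, once $d\ge\log^{3+\eta}n$, every efficient private mechanism errs by at least $\gamma_2(Q)/\log^3n$, where $\gamma_2$ is the factorization norm. For polylogarithmic $d$, this is within a polylogarithmic factor of what Gaussian noise achieves with no sampling at all. In this regime the sample has enough randomness to replace all of the noise, but efficient mechanisms can use almost none of it.

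## 1 Introduction

Statistical agencies rarely observe a whole population. They draw one sample and publish many counts computed from it. Differential privacy [DMNS06] protects the respondents by adding noise to those counts. But the sample is already random, and one may hope that its randomness can do the work of the noise.

**Exact Counts from Random Samples.** For a single histogram, it can. Following [CM06, LQS12], Gehrke, Hay, Lui and Pass [GHLP12] defined *crowd-blending privacy*, which lets a mechanism publish the exact size of every large bin. They proved that sampling turns any crowd-blending mechanism into one that is differentially private, and even zero-knowledge private [GLP11]. Their aim was better utility and efficiency than differential privacy allows. However, they also showed that two crowd-blending releases need not be crowd-blending together. Their theorem therefore does not cover overlapping tables computed from the same sample.

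Work on noiseless privacy [BBG+11, BGKS13] shows that exact statistics can be private if the data is *assumed* to follow a suitable distribution. In the setting of [GHLP12], only the sampling is trusted. Privacy must hold for every population, so the mechanism has to find out from its sample how much it can safely publish. We show that this is a computational obstacle, and we locate the point at which it appears.

### 1.1 How Much Noise Can Sampling Replace?

Suppose that each record has a label, such as a place of residence, and $d$ binary attributes. A family $Q$ specifies some sets of labels. For each set and each attribute, we want to publish the number of records in the set that have the attribute. Without sampling, Gaussian noise gives error about $\gamma_2(Q)\sqrt d$, where $\gamma_2$ is the factorization norm recalled in Section 2.

Let $Q$ have at most $n^{1/3}$ queries. Our main theorem (Theorem 15) provides a set of labels such that, on $\Theta(n)$ uniformly random records with those labels, mechanisms that are private after sampling behave as follows. Here $c>0$ is an absolute constant and $\eta>0$ is arbitrary.

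| Number of attributes | Computation | Error |
|---|---|---|
| $d\le n^c$ | unbounded | $0$ with high probability |
| $d\le c\log^3n/(\log\log n)^2$ | polynomial time | $0$ with high probability |
| $d\ge\log^{3+\eta}n$ | polynomial time | more than $\gamma_2(Q)/\log^3n$ with probability at least $1/3$ |

The first two rows are unconditional. The third assumes subexponential hardness of learning with errors (LWE; see Assumption 3). It applies to every inverse-polynomial sampling rate $p$, even with $\epsilon=O(\log n)$ and $\delta=p/10$. In particular, there is a distribution on records with $N$ attributes whose attribute counts can be published exactly, although efficient mechanisms must err by $\sqrt N/\mathrm{polylog}\,n$ (Corollary 17).

### 1.2 A New Mechanism for Overlapping Counts

A crowd-blending mechanism can count only about $\log n$ uniform attributes exactly, because beyond that point most records are unique. We let an individual blend with an *integer combination* of other records instead. If the sample contains many such combinations with small coefficients, then the sampling hides the individual. Our mechanism looks for these combinations by lattice reduction. Its privacy survives arbitrarily biased independent sampling, provided that few individuals are sampled with probability above $1/2$. These results are in Section 3.

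### 1.3 From Accurate Counts to Breaking LWE

The lower bound uses a population of Regev ciphertexts [Reg05], written in binary. An efficient mechanism cannot tell these records from random ones. Yet their attribute counts determine their homomorphic sum, which the holder of the key can decrypt. This rules out exact counts, even if the mechanism may first suppress half of the records. The same holds for a broad class of non-uniform distributions (Section 4). To rule out small errors, we first round approximate answers to exact counts for most labels. This step follows the reconstruction attacks of [DN03, DY08, NTZ13].

Earlier hardness results for counting queries concern synthetic data [DNR+09, UV11] or families of more than $n^2$ queries [DNR+09, Ull13]. Ours concerns numerical answers to fewer than $n$ queries. Deciding whether exact sums determine someone's bit is coNP-hard [KPR00], but that does not constrain a mechanism that only has to be accurate on random data. The closest work on the lattice side is [BRST21], which hides periodic structure in random-looking samples, and [VV25]. The latter derives the exponent $3$ in a lower bound for number partitioning, where the algorithm it compares with reaches exponent $2$. Our assumption is modeled on theirs.

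**Limitations.** As in [GHLP12], error is measured against the counts of the sample. Our lower bounds are smaller than the sampling error, so they do not limit the estimation of population frequencies. Our mechanism has large polynomial overheads, and it gives no fall-back guarantee if the sample is leaked. For the attribute counts of uniform records without labels, we rule out efficient exact release but do not determine the least possible error.

## 2 Preliminaries and Existing Privacy Definitions

Databases and populations are finite multisets of records, and different copies of a record belong to different individuals. $Sam(\mathcal P,\pi)$ contains each $t\in\mathcal P$ independently with probability $\pi(t)$. We write $Sam(\mathcal P,p)$ when $\pi\equiv p$.

We write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y$ and $Y'$ exchanged. Statistical distance is denoted by $\Delta$, unit vectors by $e_j$, and the Euclidean norm by $\|\cdot\|$. Logarithms written $\log$ are binary. For a database $D$ over $\{0,1\}^d$, the vector of attribute counts is $\mathrm{sum}(D)$.

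**Definition 1** ([GLP11, GHLP12])**.** A non-interactive algorithm $F$ is **$(\epsilon,\delta)$-zero-knowledge private with respect to $iidRS(p)$** if there is a simulator $Sim$ such that, for all $\mathcal P$ and $t\in\mathcal P$,
$$F(\mathcal P)\approx_{\epsilon,\delta}Sim(Sam(\mathcal P\setminus\{t\},p),|\mathcal P|).$$

The original definition also gives the output to an adversary with auxiliary input, which amounts to post-processing. For $F=San(Sam(\cdot,p))$, it suffices to prove $F(\mathcal P)\approx_{\epsilon,\delta}F(\mathcal P\setminus\{t\})$, since the simulator can run $San$.

Our lower bounds use a weaker requirement, which we combine with efficiency. Throughout, $n$ is a parameter giving the approximate sample size.

**Definition 2.** A mechanism $San$ is **$C$-admissible** if both of the following hold.

1. On databases of at most $4n$ records, it is computed by randomized circuits of size at most $n^C$.
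2. There are $p\in(0,1]$, $\epsilon\ge0$ and $\delta\le p/10$, with $e^\epsilon\le pn^C$, such that every population $\mathcal P$ has a distribution $Sim_{\mathcal P}$ satisfying
$$\Pr[San(Sam(\mathcal P\cup\{t\},p))\in E]\le e^\epsilon Sim_{\mathcal P}(E)+\delta$$
for every record $t$ and event $E$.

The displayed inequality follows from zero-knowledge privacy of $San(Sam(\cdot,p))$, and from either the insertion or the replacement version of differential privacy. Publishing the whole sample already achieves $\delta=p$. The privacy conditions we use are preserved by post-processing. They are also preserved by first transforming or discarding each record independently, as one sees by fixing the coins used for each individual.

**Learning with Errors.** Let $q=2^w$, and let $\mathbf s$ be uniform in $\mathbb Z_q^\kappa$. An LWE sample [Reg05] is a pair $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+\xi)\in\mathbb Z_q^{\kappa+1}$. Here $\mathbf a$ is uniform, and $\xi$ is a centered Gaussian of variance $\kappa$ rounded to the nearest integer. The only property of the noise that we use is $\mathbb E|\xi|\le\kappa$.

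**Assumption 3.** For every $\beta\in(0,1/2)$ and all sufficiently large $\kappa$, the following holds with $w=\lceil\kappa^\beta\rceil$. No circuit of size $2^w$ distinguishes independent LWE samples with a common secret from uniform elements of $\mathbb Z_q^{\kappa+1}$ with advantage $1/3$.

For these parameters, attacks by block reduction [Sch87] take time $2^{\widetilde\Theta(\kappa^{1-\beta})}$, and we know of nothing substantially faster.

**Cross-Tabulations.** A family of $M$ counting queries on labels is a nonzero $0/1$ matrix $Q$ with $M$ rows and one column per label. For a database of records $(r,x)$ with $x\in\{0,1\}^d$, let $z$ be the matrix whose row $z_r$ sums the attributes of the records with label $r$. The *cross-tabulation* is $Qz$. The *error* of an output is its largest entrywise difference from $Qz$. The output $\bot$ has infinite error.

The norm $\gamma_2(Q)$ is the minimum, over factorizations $Q=Q_1Q_2$, of the largest row norm of $Q_1$ times the largest column norm of $Q_2$. For $\epsilon\le1$, adding Gaussian noise to $Q_2z$ and multiplying by $Q_1$ gives $(\epsilon,\delta)$-differential privacy without sampling (see [NTZ13]), with expected error
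$$O\Big(\gamma_2(Q)\sqrt{d\log(2Md)\log(2/\delta)}\,/\,\epsilon\Big).\tag{1}$$

## 3 Blending with Integer Combinations

We first record the limit of crowd-blending. If $San$ is $(k,\epsilon)$-crowd-blending private with $k\ge2$, then its definition [GHLP12] implies the following. For all $D'$ and $t$, we have $San(D'\cup\{t\})\approx_{\epsilon,0}San(D'')$, where $D''$ is either $D'$ or $D'\cup\{t'\}$ for some $t'\in D'$.

**Proposition 4.** *On a database $D$ of $n$ independent uniform records in $\{0,1\}^d$, such a mechanism outputs $\mathrm{sum}(D)$ with probability at most $e^\epsilon n2^{-d}$.*

*Proof.* Fix the first $n-1$ records $D'$. There are at most $n$ candidates for $D''$, and the list does not depend on the last record $t$. The probability of success given $t$ is at most $e^\epsilon\sum_{D''}\Pr[San(D'')=\mathrm{sum}(D')+t]$. The sum of this bound over all $t$ is at most $e^\epsilon n$. □

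Our mechanism will be accurate on distributions of the following kind.

**Definition 5.** A distribution $\mu$ on $\{0,1\}^d$ is **$s$-aperiodic** if the sum $Z$ of $s$ independent records from $\mu$ satisfies $\Delta(Z,Z+e_j)\le1-1/s$ for every $j$.

The uniform distribution is $2$-aperiodic. Some condition of this kind is needed: if it fails, the exact counts of $s$ records reveal almost perfectly whether a certain record $e_j$ was added.

**Theorem 6** (Exact release of overlapping counts)**.** *Let $d,s\ge1$, and let $k$ be a positive multiple of $8$. There is a mechanism $San$ that outputs either $\mathrm{sum}(D)$ or $\bot$ and has the following properties.*

1. *Suppose that at most $k/8$ individuals of $\mathcal P$ have sampling probability above $1/2$ under $\pi$. Then, for every $t\in\mathcal P$,*
$$San(Sam(\mathcal P,\pi))\approx_{\epsilon,\delta}San(Sam(\mathcal P\setminus\{t\},\pi)),$$
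*where $\epsilon=\ln(1+3\pi(t))$ and $\delta=3\pi(t)e^{-k/288}$.*
2. *On at least $n_0$ independent records from any $s$-aperiodic distribution, $San$ outputs $\bot$ with probability $e^{-\Omega(k)}$.*

*With unbounded time, we can take $n_0=k^2(2sd)^{O(1)}$. Alternatively, we can take $n_0=k^2(2sd)^{O(1)}H$ and running time $\mathrm{poly}(|D|,k,s,d)\cdot H$, where $H=2^{O(d^{1/3}\log^{2/3}(2sd))}$.*

Let $h_0$ be the largest integer with $2^{h_0}\le(h_0+1)^d$, so that $d\le h_0=O(d\log 2d)$. Set $m=40s^2h_0$. A *panel* is a list of $m$ records, viewed as the columns of a matrix $A\in\{0,1\}^{d\times m}$.

- A panel is *good* if $AU=I$ for some integer matrix $U$ with entries in $[-2s,2s]$.
- A panel is *$\Gamma$-spanning* if every $v\in\{0,1\}^d$ equals $Au$ for some $u\in\mathbb Z^m$ with $\|u\|\le\Gamma$.

We use four lemmas. The first two show that many spanning panels hide any individual. The other two show that random panels are good, and that good panels can be certified as spanning.

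### 3.1 Spanning Panels Act as a Crowd

Counts carry little entropy, so they reveal little about most individuals in a random subsample. They must then also reveal little about any short integer combination of those individuals.

**Lemma 7.** *Take $g$ disjoint $\Gamma$-spanning panels, where $g\ge8\Gamma^2d\ln(gm+1)$. Keep each of their records independently with probability $1/2$, and let $Y$ be the sum of the records kept. Then $\Delta(Y,Y+v)\le1/2$ for every $v\in\{0,1\}^d$.*

*Proof.* The function $\tau(v)=\Delta(Y,Y+v)$ on $\mathbb Z^d$ is even and subadditive. Write $Y=\sum_iB_iv_i$, where the $B_i$ are independent fair bits. Let $\tau_i$ be the statistical distance between the laws of $Y$ given $B_i=0$ and given $B_i=1$. Adding an independent variable cannot increase statistical distance, so $\tau(v_i)\le\tau_i$.

Pinsker's inequality gives $I(B_i;Y)\ge\tau_i^2/2$, with information measured in nats. Since the bits are independent, $\sum_iI(B_i;Y)$ is at most the entropy of $Y$, which is at most $d\ln(gm+1)$. Some panel therefore has
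$$\sum_{i\text{ in the panel}}\tau_i^2\le\frac{2d\ln(gm+1)}g\le\frac1{4\Gamma^2}.$$
Write $v=\sum_iu_iv_i$ over this panel, with integer coefficients and $\|u\|\le\Gamma$. By Cauchy–Schwarz, $\tau(v)\le\sum_i|u_i|\tau_i\le1/2$. □

With probability at least $1/2$, such a sum behaves as though it contained a copy of $v$ sampled at rate $1/2$. Many such sums therefore form a crowd. The decomposition below is due to Mineka [Min73], and a similar idea appears in [FMT21].

**Lemma 8.** *Let $Y_1,\dots,Y_\ell$ be independent random vectors in $\mathbb Z^d$ with $\Delta(Y_i,Y_i+v)\le1/2$. Their sum $Z$ satisfies $Z+v\approx_{\ln2,\;2e^{-\ell/72}}Z$.*

*Proof.* Let $f$ be the mass function of $Y_i$, and put $f_0(y)=\min\{f(y),f(y+v)\}$. Then $f_0$ has total mass at least $1/2$, and $(f_0(y)+f_0(y-v))/2\le f(y)$. So we can generate $Y_i$ in such a way that, with probability at least $1/2$, it equals $Y_i'+B_iv$ for a fresh fair bit $B_i$.

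Condition on everything except these bits. Then $Z=z_0+Bv$, where $z_0$ is fixed and $B\sim Bin(J,1/2)$ for some $J$. By Hoeffding's inequality, $J\ge\ell/4$ except with probability $e^{-\ell/8}$. For $i<2J/3$,
$$\frac{\Pr[B=i]}{\Pr[B=i+1]}=\frac{i+1}{J-i}\le2.$$
Also $\Pr[B\ge2J/3]\le e^{-J/18}$. Hence $\Pr[B+1\in E]\le2\Pr[B\in E]+e^{-J/18}$ for every $E$. The reflection $i\mapsto J+1-i$ gives the reverse inequality. Averaging over the conditioning completes the proof. □

### 3.2 Finding Spanning Panels

The next lemma uses the standard counting bound for sets with distinct subset sums.

**Lemma 9.** *A panel of independent records from an $s$-aperiodic distribution $\mu$ is good with probability at least $0.9$.*

*Proof.* Let the records be $v_1,\dots,v_m$. Let $V_i$ be the set of combinations of $v_1,\dots,v_i$ with coefficients in $\{-1,0,1\}$. Call $v_i$ *new* if $v_i\notin V_{i-1}$.

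Different subsets of the new records have different sums. Otherwise, the last record in their symmetric difference would not be new. Thus $h$ new records must satisfy $2^h\le(h+1)^d$, and there are at most $h_0$ of them.

Let $\beta_i=\Pr_{v\sim\mu}[v\notin V_i]$. This sequence is non-increasing, and $\sum_{i=1}^m\mathbb E\beta_{i-1}$ is the expected number of new records. So $\mathbb E\beta_m\le h_0/m$, and $\beta_m\le1/(4s^2)$ with probability at least $0.9$.

Fix such a panel and an index $j$. By aperiodicity, we can couple two $s$-tuples, each with law $\mu^s$, so that their sums differ by $e_j$ with probability at least $1/s$. All $2s$ records lie in $V_m$ except with probability at most $2s\beta_m\le1/(2s)$. So some outcome has both properties. It expresses $e_j$ as a combination of the panel with integer coefficients in $[-2s,2s]$. □

A *$\Gamma$-certifier* is a deterministic algorithm that accepts every good panel and accepts only $\Gamma$-spanning panels. Exhaustive search for $U$ is a certifier with $\Gamma=2sd\sqrt m$.

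For a faster certifier, we use slide reduction [GN08, ALNS20] with the exact shortest-vector algorithm of [MV10]. Given $b\ge2$ and a rational lattice of rank $j$, this finds a nonzero vector within a factor $b^{O(1+j/b)}$ of the shortest. It is deterministic, and its running time is $2^{O(b)}$ times a polynomial in the input length.

**Lemma 10.** *Let $b=\lceil(d\log^2m)^{1/3}\rceil$. There is a $\Gamma$-certifier for which both $\Gamma$ and the running time are at most $m^{O(1)}2^{O(b)}$.*

The lattice of integer relations among the records has small determinant. As in sublattice attacks on modular equations [MR09], this lets us search in a rank much smaller than $d$. We move a window of that rank across the whole lattice.

*Proof.* The algorithm looks for integer solutions of $Au=e_1,\dots,Au=e_d$, each of norm at most $\Gamma/d$. It accepts only if it finds them within its time limit, so it accepts only $\Gamma$-spanning panels. We describe the search and show that it succeeds when $A$ is good.

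Let $K=\{u\in\mathbb Z^m:Au=0\}$, which has rank $r=m-d$. The columns of $I-UA$ generate $K$, and they have norm at most $G_0=3sd\sqrt m$.

Restricting to vectors supported on initial segments of the coordinates gives a chain $K_1\subset\dots\subset K_r=K$, where $K_i$ has rank $i$. Each $K_i$ is primitive, meaning that it contains every integer point of its span. The integer kernel of a matrix has the same determinant as the lattice of integer points in its row space. Applying Hadamard's inequality to a maximal independent set of rows gives
$$\det K_i\le m^{d/2}.$$

Set $j=\lceil b^2/\log m\rceil$. Then $m^{d/(2j)}\le2^{b/2}$. Since $\log b=O(\log m)$, slide reduction in rank at most $j$ has an approximation factor $\alpha=2^{O(b)}$.

We build primitive lattices $\{0\}=L_0\subset L_1\subset\dots\subset L_r=K$, where $L_i$ has rank $i$. For $i<r$, put $i'=\min\{i+j,r\}$. Inductively, $L_i\subseteq K_{i'}$. Project $K_{i'}$ onto the orthogonal complement of $L_i$, and apply slide reduction to obtain a nonzero vector $v$. Let
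$$L_{i+1}=\mathbb Z^m\cap\mathrm{span}(L_i,v),$$
which is contained in $K_{i'}$. We bound $\|v\|$ in two cases.

- If $i'=i+j$, the projection has rank $j$ and determinant $\det K_{i'}/\det L_i\le m^{d/2}$, because $\det L_i\ge1$. By Minkowski's theorem, it contains a nonzero vector of norm at most $\sqrt j\,2^{b/2}$.
- If $i'=r$, some generator of $K$ has a nonzero projection, whose norm is at most $G_0$.

Thus $\|v\|\le G:=\alpha\max\{\sqrt j\,2^{b/2},G_0\}$. The projection of $L_{i+1}$ has rank one and contains $v$. So a basis of $L_i$ extends to a basis of $L_{i+1}$ whose new Gram–Schmidt vector has norm at most $G$. We size-reduce each new basis vector, which keeps its norm at most $\sqrt m\,G$ and all bit lengths polynomial.

Finally, solve each equation $Au=e_i$ over the integers using the Hermite normal form. Reduce $u$ modulo $K$ by the nearest-plane algorithm [Bab86], so that its component in the span of $K$ has norm at most $\sqrt m\,G/2$. The orthogonal component is the same for every solution, so its norm is at most $\|Ue_i\|\le G$. We may therefore take $\Gamma=2d\sqrt m\,G$. □

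### 3.3 The Mechanism

Fix a $\Gamma$-certifier with $\Gamma\ge1$. Let $g$ be the least integer $g\ge k$ that satisfies the condition of Lemma 7, and let $n_0=8kgm$. The mechanism follows the propose-test-release pattern of [DL09].

1. Put each record independently into one of $2k$ uniformly random bins. Call the first $k$ bins *test bins* and the others *crowd bins*.
2. From each test bin with at least $2gm$ records, draw $2g$ disjoint random panels. The bin *passes* if the certifier accepts at least $g$ of them. Smaller bins do not pass.
3. If $a$ bins pass, output the sum of all records with probability $\rho(a)$, and otherwise output $\bot$. Here
$$\rho(a)=\begin{cases}2^{a-3k/4-1}&\text{if }a\le3k/4,\\1-2^{3k/4-a-1}&\text{if }a\ge3k/4.\end{cases}$$

Changing $a$ by one changes each of $\rho(a)$ and $1-\rho(a)$ by a factor of at most $2$.

The privacy argument rests on the symmetry between the two kinds of bins. If many test bins contain spanning panels, then so do many crowd bins. The test never examines the crowd bins, so their randomness remains available to hide an individual.

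*Proof of Theorem 6.* Let $S=Sam(\mathcal P\setminus\{t\},\pi)$ and $\delta_0=3e^{-k/288}$. We first show that
$$San(S\cup\{t\})\approx_{\ln4,\;\delta_0}San(S).\tag{2}$$

Call an individual *exceptional* if its sampling probability exceeds $1/2$. Sample the exceptional individuals directly. Put every other $x\in\mathcal P\setminus\{t\}$ into a set $W$ with probability $2\pi(x)$, and then put each member of $W$ into $S$ with probability $1/2$. Assign bins in advance to all of $\mathcal P$. Let $\omega$ consist of $W$, the bin assignments, and the sampling decisions for the exceptional individuals.

Call a bin *rich* if its members from $W$ contain $g$ disjoint $\Gamma$-spanning panels. Let $R_1$ and $R_2$ be the numbers of rich test bins and rich crowd bins. Given their total number, the rich bins form a uniformly random subset of the $2k$ bins. By Hoeffding's inequality for sampling without replacement, $R_1\le R_2+k/8$ except with probability $e^{-k/128}$. Fix an $\omega$ for which this holds.

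Suppose first that $R_2<k/4$. A passing bin is rich, or contains an exceptional individual, or contains $t$. So at most $k/2+1$ bins pass in either execution. Both executions output $\bot$ with probability at least $1-2^{-k/4}$, and their statistical distance is at most $2^{-k/4}$.

Suppose now that $R_2\ge k/4$. Let $Z$ be the sum of the members of $W\cap S$ in crowd bins. It is a sum of $k/4$ independent vectors as in Lemma 7, plus an independent remainder. By Lemma 8,
$$Z+t\approx_{\ln2,\;2e^{-k/288}}Z.$$
Run the two executions with the same $S$, and with the same coins in every test bin not containing $t$. Condition on all the randomness in the test bins, which is independent of $Z$. The numbers $a'$ and $a$ of passing bins, with and without $t$, are now fixed and differ by at most one. Also $\mathrm{sum}(S)=z_0+Z$ for a fixed $z_0$. For every event $E$,
$$\begin{aligned}\Pr[San(S\cup\{t\})\in E]&=\rho(a')\Pr[z_0+Z+t\in E]+(1-\rho(a'))\mathbf 1[\bot\in E]\\&\le4\Pr[San(S)\in E]+2e^{-k/288}.\end{aligned}$$
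The reverse inequality is proved in the same way. Averaging gives (2).

Now put $p=\pi(t)$. Let $P_1$ and $P_0$ be the probabilities of $E$ on the populations $\mathcal P$ and $\mathcal P\setminus\{t\}$. Conditioning on whether $t$ is sampled, (2) gives
$$(1-3p/4)P_0-p\delta_0/4\le P_1\le(1+3p)P_0+p\delta_0.$$
Since $(1-3p/4)^{-1}\le1+3p\le4$, we also have $P_0\le(1+3p)P_1+p\delta_0$. This proves part 1.

For part 2, each bin has expected size at least $4gm$. By Chernoff bounds and Lemma 9, each test bin passes except with probability $2e^{-g/2}$. The probability of $\bot$ is therefore at most $2ke^{-k/2}+2^{-k/4-1}$. Finally, $n_0\le k^2(\Gamma m)^{O(1)}$, and the two certifiers give the two stated bounds. □

## 4 Decrypting Exact Counts

We now show that efficient mechanisms cannot go much further. We allow them to suppress records, and we include labels for use in Section 5.

Let $T$ be a set of at most $n$ labels. A *tabulating mechanism* on $T\times\{0,1\}^d$ publishes either $\bot$ or a table $(y_r)_{r\in T}$ with $y_r\in\mathbb Z^d$. Its circuit also marks some input records as *kept*. The marks are not published, and no privacy is required of them. A record $(r,x)$ is *counted exactly* if it is kept and $y_r$ is the sum of the attributes of the kept records with label $r$.

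Consider independent records with uniform labels and, independently, attributes from $\mu$. The mechanism is *faithful on $\mu$* if, for every database size in $[n,4n]$, the expected fraction of such records counted exactly is at least $1/2$.

**Theorem 11** (Suppression does not help)**.** *Suppose Assumption 3 holds, and fix $C,\eta>0$. For all sufficiently large $n$ and all $d\ge\log^{3+\eta}n$, no $C$-admissible tabulating mechanism is faithful on the uniform distribution over $\{0,1\}^d$.*

We need to write ciphertexts as records in such a way that adding records adds ciphertexts.

**Definition 12.** A **$(\kappa,w)$-embedding** into $\mu$ consists of an additive map $h:\mathbb Z^d\to\mathbb Z_q^{\kappa+1}$, where $q=2^w$, and a randomized circuit $Emb$. For uniform $c\in\mathbb Z_q^{\kappa+1}$ and $x\sim\mu$, they must satisfy
$$\Delta\big((c,Emb(c)),\,(h(x),x)\big)\le\frac1{400n}.$$

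**Lemma 13.** *Let $n\ge300$, $\kappa\ge2$ and $q=2^w\ge10^5n^{C+1}\kappa$. Suppose that $\mu$ has a $(\kappa,w)$-embedding, and that some $C$-admissible tabulating mechanism is faithful on $\mu$. Then some circuit, of size polynomial in $n^{C+1}$, $\kappa$, $w$ and the size of $Emb$, distinguishes $4n$ LWE samples from uniform with advantage $1/3$.*

In the proof, every member of the population is an encryption of zero, except for one target. A count that includes the target then decrypts to the target's plaintext. So a private mechanism must usually fail to count the target exactly, and this failure distinguishes ciphertexts from random records.

*Proof.* Let $p,\epsilon,\delta$ be as in Definition 2, and let $N=\lceil2n/p\rceil$. On input $c_1,\dots,c_{4n}$, the distinguisher does the following.

1. Draw $\nu\sim Bin(N,p)$, and reject unless $\nu+1\in[n,4n]$.
2. Draw a uniform $c_0$. For $0\le i\le\nu$, form the record $t_i=(r_i,x_i)$, where $r_i$ is uniform in $T$ and $x_i=Emb(c_i)$.
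3. Run $San$ on these records in random order. Accept if $t_0$ is counted exactly and $h(x_i)=c_i$ for all $i\le\nu$.

By Chebyshev's inequality, step 1 rejects with probability at most $0.01$. Suppose the inputs are uniform. Then the pairs $(c_i,x_i)$ are jointly within distance $0.01$ of independent pairs $(h(x),x)$ with $x\sim\mu$. By faithfulness and symmetry, the distinguisher accepts with probability at least $0.99\cdot0.49>0.48$.

Suppose now that the inputs are LWE samples with errors $\xi_i$, and fix the secret $\mathbf s$. Define the additive map $\phi(\mathbf a,u)=u-\langle\mathbf a,\mathbf s\rangle$, so that $\phi(c_i)=\xi_i$ for $i\ge1$. Put $B=400n\kappa$, and define the set of tables
$$E_{r,c}=\{y:\phi(h(y_r))-\phi(c)\in\{-B,\dots,B\}\pmod q\}.$$
If the distinguisher accepts, then $\phi(h(y_{r_0}))-\phi(c_0)$ is the sum of some of the $\xi_i$. By Markov's inequality, $\sum_{i=1}^{4n}|\xi_i|\le B$ except with probability $0.01$. Outside this exception, acceptance implies $y\in E_{r_0,c_0}$.

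Let $\mathcal P$ consist of $N$ independent records formed from LWE samples as in step 2. The distinguisher's database can be generated as $Sam(\mathcal P,p)\cup\{t_0\}$. For every fixed $\mathcal P$, $c_0$ and $t_0$, admissibility gives
$$p\cdot\Pr[San(Sam(\mathcal P,p)\cup\{t_0\})\in E_{r_0,c_0}]\le e^\epsilon Sim_{\mathcal P}(E_{r_0,c_0})+\delta.$$
The value $\phi(c_0)$ is uniform and independent of $(\mathcal P,r_0)$. So the expectation of $Sim_{\mathcal P}(E_{r_0,c_0})$ is at most $(2B+1)/q$. The acceptance probability is therefore at most
$$0.01+n^C\frac{2B+1}q+\frac1{10}\le0.12.$$
The advantage exceeds $1/3$. Fixing the best random choices of the distinguisher, including $\nu$, gives the required circuit. □

*Proof of Theorem 11.* Choose $\beta<1/2$ with $(3+\eta)\beta/(1+\beta)>1$. Put $w=\lceil\kappa^\beta\rceil$, and take $\kappa$ as large as possible subject to $(\kappa+1)w\le\log^{3+\eta}n$. Then $w/\log n\to\infty$, so $q=2^w$ eventually exceeds every fixed polynomial in $n$.

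Let $Emb(c)$ list the binary digits of the coordinates of $c$, followed by uniform bits. Index the first $(\kappa+1)w$ attributes by pairs $(u,i)$, where $1\le u\le\kappa+1$ and $0\le i<w$. Set $h(y)_u=\sum_i2^iy_{u,i}\bmod q$. This is an embedding into the uniform distribution, with distance $0$. By Lemma 13, a faithful admissible mechanism would give a distinguisher of size $n^{O(1)}\le2^w$, contradicting Assumption 3. □

### 4.1 The Attack Extended to Other Distributions

The attack does not depend on the attributes being independent or unbiased. At the cost of one more logarithm, ciphertexts can be hidden in any sufficiently unpredictable distribution. We use rejection sampling, as in steganography [HLA02].

**Theorem 14.** *Suppose Assumption 3 holds, fix $C,\eta,\theta>0$, and let $n$ be sufficiently large. Let $\mu$ be a distribution on $\{0,1\}^d$ with $d\ge\log^{4+\eta}n$. Suppose that, given the preceding attributes, each attribute equals $1$ with probability in $[\theta,1-\theta]$ and can be sampled by a circuit of size $n^C$. Then no $C$-admissible tabulating mechanism is faithful on $\mu$.*

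*Proof.* Choose $\kappa$ and $w$ as in the previous proof, with $\eta/2$ in place of $\eta$. By Lemma 13, it suffices to construct a polynomial-size embedding. Put
$$J=(\kappa+1)w,\qquad\zeta=\frac1{400n},\qquad\ell=\Big\lceil\frac2\theta\ln\frac{4J}\zeta\Big\rceil.$$
For large $n$, we have $J\ell\le d$. Divide the first $J\ell$ attributes into consecutive blocks of length $\ell$, indexed by the pairs $(u,i)$ in lexicographic order. Choose a subset of each block, and let $f_{u,i}(y)$ be the sum of the coordinates of $y$ in that subset. Define
$$h(y)_u=\sum_i2^if_{u,i}(y)\bmod q.$$
Modulo $2$, digit $i$ of $h(x)_u$ equals $f_{u,i}(x)$ plus a carry determined by earlier blocks.

Let $\mathrm{bias}_{u,i}$ be the absolute value of the expectation of $(-1)^{f_{u,i}(x)}$ given the earlier blocks. For a uniformly random subset, its expected square is the conditional collision probability of the block. This is at most $(1-\theta)^\ell$. We can therefore fix the subsets so that
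$$\sum_{u,i}\mathbb E_\mu[\mathrm{bias}_{u,i}]\le J(1-\theta)^{\ell/2}\le\zeta/4.$$

$Emb(c)$ generates the blocks in order. For each block, it draws $L$ candidates from the conditional law under $\mu$. It keeps the first candidate that gives the required digit of $c$, or the last one if none does. It then samples the remaining attributes from their conditional law.

Compare this process, for uniform $c$, with the process that draws each block from $\mu$ and computes its digit. Given the same history, the laws of the next digit differ by $\mathrm{bias}_{u,i}/2$. Given the digit, a successful search produces the correct conditional law of the block. The search fails with probability at most
$$(3/4)^L+\mathbf 1[\mathrm{bias}_{u,i}>1/2]\le(3/4)^L+2\,\mathrm{bias}_{u,i}.$$
Coupling the two processes block by block bounds their distance by $5\zeta/8+J(3/4)^L$. This is at most $\zeta$ for a suitable $L=O(\log n)$. □

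## 5 Our Main Theorem

We now pass from exact counts to approximate answers, for an arbitrary family of queries.

**Theorem 15** (When sampling can replace noise)**.** *There is a constant $c>0$ with the following property. For every family $Q$ of $M$ counting queries, there is a nonempty set $T$ of at most $M$ labels such that the statements below hold whenever $n\ge M^3$ is sufficiently large. In them, a random database consists of independent uniform records from $T\times\{0,1\}^d$.*

1. *If $d\le n^c$, there is a mechanism $San$ that has error $0$, with probability $1-e^{-n^{\Omega(1)}}$, on random databases of every size at least $n$. For every $p\in(0,1/2]$, the algorithm $San(Sam(\cdot,p))$ is $(\ln(1+3p),\,pe^{-n^{\Omega(1)}})$-zero-knowledge private with respect to $iidRS(p)$.*
2. *If $d\le c\log^3n/(\log\log n)^2$, such a mechanism can run in polynomial time, given the columns of $Q$ indexed by $T$.*
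3. *Suppose Assumption 3 holds, fix $C,\eta>0$, and let $d\ge\log^{3+\eta}n$. For every $C$-admissible mechanism, there is a size in $[n,4n]$ at which its error on a random database exceeds $\gamma_2(Q)/\log^3n$ with probability at least $1/3$.*

*How large $n$ must be depends only on $C$ and $\eta$.*

When $d$, $1/\epsilon$ and $\log(1/\delta)$ are polylogarithmic in $n$, part 3 matches the Gaussian bound (1) up to a polylogarithmic factor.

We choose $T$ so that the queries can be stably inverted on it, in the spirit of [NTZ13]. Let $\Lambda(Q)$ be the maximum of $|\det B|^{1/R}$ over all $R$ and all $R\times R$ submatrices $B$ of $Q$. We use two published results.

- By [MNT20], $\Lambda(Q)\le\gamma_2(Q)\le O(\log2M)\cdot\Lambda(Q)$.
- By restricted invertibility [SS12], a nonzero real matrix $F$ with $R$ columns has a submatrix of at least $\lfloor\|F\|_{\mathrm{Frob}}^2/(4\|F\|_{\mathrm{op}}^2)\rfloor$ columns whose least singular value is at least $\|F\|_{\mathrm{Frob}}/(2\sqrt R)$.

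**Lemma 16.** *There are a set $I$ of rows and a nonempty set $T$ of columns, with $|T|\le|I|\le16|T|$, such that $\|Q_{I,T}\,u\|\ge\Lambda(Q)\|u\|/12$ for every $u\in\mathbb R^T$.*

*Proof.* Let the $R\times R$ submatrix $B$ attain $\Lambda=\Lambda(Q)$. If $R<8$, Hadamard's inequality gives $\Lambda<3$, and any single entry equal to $1$ suffices.

Otherwise, let $\sigma_1\ge\dots\ge\sigma_R$ be the singular values of $B$, and let $j=\lceil R/2\rceil$. By Cauchy–Binet, $(\sigma_1\cdots\sigma_{j-1})^2$ is at most the sum of the squared minors of order $j-1$. There are at most $4^R$ such minors, each of absolute value at most $\Lambda^{j-1}$. Therefore
$$\Lambda^R=\sigma_1\cdots\sigma_R\le2^R\Lambda^{j-1}\sigma_j^{R-j+1},$$
which gives $\sigma_j\ge\Lambda/4$.

Let $\Pi$ be the orthogonal projection onto the first $j$ right singular vectors. Then $\|Bu\|\ge(\Lambda/4)\|\Pi u\|$ for all $u$. Restricted invertibility, applied to $\Pi$, gives a set $T$ of at least $\lfloor j/4\rfloor\ge R/16$ columns on which $\Pi$ has least singular value at least $1/\sqrt8$. Take $I$ to be the rows of $B$, and note that $4\sqrt8<12$. □

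*Proof of Theorem 15.* Take $I$ and $T$ from Lemma 16, and write $\Lambda=\Lambda(Q)$.

*Parts 1 and 2.* Discard the records whose labels are outside $T$. For each label in $T$, run the mechanism of Theorem 6 on the records with that label, using $s=2$ and $k=8\lceil n^{1/10}\rceil$. If any run returns $\bot$, output $\bot$. Otherwise the runs return the rows of $z$, and we output $Qz$.

An individual affects only one run, and the runs use independent samples. So privacy follows from Theorem 6. For small enough $c$, we have $n_0\le k^2n^{1/3}$. This uses the unbounded mechanism in part 1 and the faster one in part 2, where the running time is polynomial. Since $|T|\le n^{1/3}$, every label receives at least $n^{2/3}/2\ge n_0$ records, except with probability $e^{-n^{\Omega(1)}}$. A union bound over the runs proves accuracy.

*Part 3.* We may assume $\eta\le1/2$. We may also assume $d=\lceil\log^{3+\eta}n\rceil$, because a mechanism for more attributes gives one for fewer by padding each record with uniform bits. Set
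$$\sigma=\frac{\Lambda}{1000\sqrt d}.$$
For large $n$, we have $\sigma\ge\gamma_2(Q)/\log^3n$. Suppose, for a contradiction, that a $C$-admissible mechanism has error at most $\sigma$ with probability at least $2/3$ at every size in $[n,4n]$.

We turn it into a tabulating mechanism on $T\times\{0,1\}^d$. Mark every record as kept. Multiply the answers in the rows $I$ by the pseudoinverse of $Q_{I,T}$ to obtain a matrix $\widehat z$, and round its entries to the nearest integers. The pseudoinverse is a rational matrix of polynomial size and can be built into the circuit. So the new mechanism is $C'$-admissible, for some $C'$ depending only on $C$.

Whenever the error is at most $\sigma$, Lemma 16 gives
$$\|\widehat z-z\|_{\mathrm{Frob}}^2\le\frac{144}{\Lambda^2}\cdot16|T|\cdot d\sigma^2\le\frac{|T|}{400}.$$
A label whose row is rounded incorrectly contributes at least $1/4$ to the left side. Thus there are at most $|T|/100$ such labels.

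These labels may depend on the database. Let $f_r$ be the fraction of records with label $r$, so that $\mathbb E\sum_rf_r^2\le1/|T|+1/n\le2/|T|$. By Cauchy–Schwarz, any $|T|/100$ labels contain at most a fraction $\big(\frac{|T|}{100}\sum_rf_r^2\big)^{1/2}$ of the records. By Jensen's inequality, this bound has expectation at most $\sqrt{0.02}<1/6$.

The expected fraction of records counted exactly is therefore at least $2/3-1/6=1/2$. The new mechanism is faithful on the uniform distribution, contradicting Theorem 11. □

The gap already appears for the task of counting each attribute separately.

**Corollary 17.** *Suppose Assumption 3 holds, fix $C$, and let $n$ be sufficiently large. Let $M\le n^{1/3}$ be a power of two, and let $N=M\lceil\log^4n\rceil$. There is a distribution on $\{0,1\}^N$ whose $N$ attribute counts can be published with the privacy and exactness of Theorem 15(1). Yet every $C$-admissible mechanism, at some sample size in $[n,4n]$, has error above $\sqrt N/(3\log^5n)$ with probability at least $1/3$.*

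*Proof.* Let $Q$ be the $M\times M$ Sylvester–Hadamard matrix with each $-1$ replaced by $0$. Row operations give $|\det Q|=M^{M/2}/2^{M-1}$, so $\gamma_2(Q)\ge\sqrt M/2$.

Take $d=\lceil\log^4n\rceil$, and map a uniform $(r,x)\in T\times\{0,1\}^d$ to the record $(Q_{i,r}x_j)_{i,j}$. The attribute counts of these records form the cross-tabulation, so Theorem 15(3) gives the lower bound.

Conversely, a nonzero record of this form determines $(r,x)$. Decode each such record, give each zero record a uniform label from $T$, and discard all other records. This restores the uniform distribution on $T\times\{0,1\}^d$, so Theorem 15(1) applies. □

**Remark.** Subexponential hardness is needed only to reach polylogarithmic $d$. Suppose merely that LWE is hard for polynomial-size circuits for every polynomially bounded modulus that is a power of two. For fixed $\eta\in(0,1)$, apply Lemma 13 with $\kappa=\lceil n^{\eta/2}\rceil$ and the least modulus it allows. The same proofs then give Theorem 11 and Theorem 15(3) for $d\ge n^\eta$, with the error bound $\gamma_2(Q)/n^\eta$.

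## References

[ALNS20] D. Aggarwal, J. Li, P. Q. Nguyen, and N. Stephens-Davidowitz, *Slide reduction, revisited: filling the gaps in SVP approximation*, CRYPTO 2020.

[Bab86] L. Babai, *On Lovász' lattice reduction and the nearest lattice point problem*, Combinatorica **6** (1986).

[BBG+11] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, *Noiseless database privacy*, ASIACRYPT 2011.

[BGKS13] R. Bassily, A. Groce, J. Katz, and A. Smith, *Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy*, FOCS 2013.

[BRST21] J. Bruna, O. Regev, M. J. Song, and Y. Tang, *Continuous LWE*, STOC 2021.

[CM06] K. Chaudhuri and N. Mishra, *When random sampling preserves privacy*, CRYPTO 2006.

[DL09] C. Dwork and J. Lei, *Differential privacy and robust statistics*, STOC 2009.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith, *Calibrating noise to sensitivity in private data analysis*, TCC 2006.

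[DN03] I. Dinur and K. Nissim, *Revealing information while preserving privacy*, PODS 2003.

[DNR+09] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, *On the complexity of differentially private data release*, STOC 2009.

[DY08] C. Dwork and S. Yekhanin, *New efficient attacks on statistical disclosure control mechanisms*, CRYPTO 2008.

[FMT21] V. Feldman, A. McMillan, and K. Talwar, *Hiding among the clones*, FOCS 2021.

[GHLP12] J. Gehrke, M. Hay, E. Lui, and R. Pass, *Crowd-blending privacy*, CRYPTO 2012.

[GLP11] J. Gehrke, E. Lui, and R. Pass, *Towards privacy for social networks: a zero-knowledge based definition of privacy*, TCC 2011.

[GN08] N. Gama and P. Q. Nguyen, *Finding short lattice vectors within Mordell's inequality*, STOC 2008.

[HLA02] N. Hopper, J. Langford, and L. von Ahn, *Provably secure steganography*, CRYPTO 2002.

[KPR00] J. Kleinberg, C. Papadimitriou, and P. Raghavan, *Auditing Boolean attributes*, PODS 2000.

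[LQS12] N. Li, W. Qardaji, and D. Su, *On sampling, anonymization, and differential privacy: or, k-anonymization meets differential privacy*, ASIACCS 2012.

[Min73] J. Mineka, *A criterion for tail events for sums of independent random variables*, Z. Wahrscheinlichkeitstheorie verw. Gebiete **25** (1973).

[MNT20] J. Matoušek, A. Nikolov, and K. Talwar, *Factorization norms and hereditary discrepancy*, International Mathematics Research Notices (2020).

[MR09] D. Micciancio and O. Regev, *Lattice-based cryptography*, in Post-Quantum Cryptography, Springer, 2009.

[MV10] D. Micciancio and P. Voulgaris, *A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations*, STOC 2010.

[NTZ13] A. Nikolov, K. Talwar, and L. Zhang, *The geometry of differential privacy: the sparse and approximate cases*, STOC 2013.

[Reg05] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, STOC 2005.

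[Sch87] C.-P. Schnorr, *A hierarchy of polynomial time lattice basis reduction algorithms*, Theoretical Computer Science **53** (1987).

[SS12] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel Journal of Mathematics **190** (2012).

[Ull13] J. Ullman, *Answering $n^{2+o(1)}$ counting queries with differential privacy is hard*, STOC 2013.

[UV11] J. Ullman and S. Vadhan, *PCPs and the hardness of generating private synthetic data*, TCC 2011.

[VV25] N. Vafa and V. Vaikuntanathan, *Symmetric perceptrons, number partitioning and lattices*, arXiv:2501.16517, 2025.
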